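\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\title{How Closely Can a Network Match Agents?\\ Minimax Rates for Regression with a Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\cite{A22} estimates the slope of a regression with a latent confounder by matching agents who link similarly in a dense network. I determine how accurate any estimator can be in that model. The regressor is scalar, link functions satisfy Auerbach's small-ball condition with dimension $d$, and the confounder and the conditional mean of the regressor are H\"older in network distance with orders $s\in(0,1]$ and $t\in[0,1]$. Under standard moment and variance bounds, the minimax risk for $d<4$ is of exact order $n^{-1/2}+\rho_n^{s+t}$, where $\rho_n=(\log n/n)^{1/2}$ if $d\le1$ and $\rho_n=(\log n/n^3)^{1/(2d+4)}$ if $1<d<4$. For $d\ge4$ it is $n^{-2(s+t)/(d+4)+o(1)}$. In particular, if no smoothness is imposed on the regressor, as in the original model, then uniform root-$n$ estimation is impossible for every $d>0$.
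\end{abstract}

\section{Introduction}
A regression is often confounded by something that the researcher cannot measure but that leaves a trace in a network. A farmer's access to information, for instance, may affect whether she adopts a new seed, how much she harvests, and whom she talks to. \cite{A22} shows that this trace can be enough to remove the confounding, even when the latent variable is not identified. His estimator differences outcomes across agents with similar codegrees, and it is consistent without a parametric model of link formation.

How accurate such a procedure can be is a separate question. The answer depends on how well one noisy network can tell agents apart. \cite{A21} proves asymptotic normality around a pseudo-true value and removes the bias under an assumed expansion of that value. He notes that the bias is aggravated by the weak inequality connecting codegree distance to network distance, Lemma A1 of \cite{A22}. These results do not say how much of the bias is due to codegrees and how much is unavoidable.

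This paper answers the question under the condition on link functions used in Lemma A1, which bounds their dimension by a number $d$, together with H\"older conditions on the regression model. I show that the network has a resolution $\rho_n$. Agents can be matched to within about $\rho_n$, and confounding at a finer scale can be hidden from every estimator. The resolution changes form at $d=1$ and at $d=4$. The upper and lower bounds agree up to constants for $d<4$ and up to a factor $n^{o(1)}$ for $d\ge4$. For $1<d<4$, the resolution is, up to a logarithm, the cube of what Lemma A1 guarantees for a pair at codegree distance $n^{-1/2}$. For every $d>1$, it is finer than the accuracy with which the link probabilities can be estimated.

Three lines of work are close. The first selects similar agents or estimates distances between them \citep{ZLZ17,I21,Z26}. For piecewise Lipschitz link probabilities, \cite{ZLZ17} find neighbors at distance $O((\log n/n)^{1/4})$, and \cite{I21} gives minimax bounds for estimating all pairwise distances. The second concerns clustering. \cite{EGV24,EGV25} show that the squared separation needed to cluster $n$ points from $K$ isotropic Gaussians in $\mathbb R^p$ is of order $\log K+(pK\log K/n)^{1/2}$. Equating this to $n\rho^2$ with $p=n$ and $K=\rho^{-d}$ suggests the first two branches of $\rho_n$. Here, however, agents need not form separated clusters, the noise variances are unknown, and the target is a slope. The third line treats observed confounders, where unusually close pairs are known to be useful in high dimensions \citep{RLTV08,RTLV09,SGWH20}. I know of no counterpart in these literatures to the branch $d>4$. Its lower bound uses random trees to hide whether two similar agents are in fact identical.

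The results have limitations. They are worst-case statements about dense networks, and the unfavorable models are blockmodels whose number of blocks grows with $n$. Faster rates may hold in narrower classes. The optimal estimator for $d<4$ searches over partitions and I do not give a fast algorithm for it. The estimator for $d\ge4$ solves a linear program.

\section{Framework}

\subsection{Model}
The model is that of \cite{A22} with one regressor. Agent $i\in\{1,\dots,n\}$ has an outcome $y_i$, a regressor $x_i\in\mathbb R$, and a latent characteristic $w_i\in[0,1]$. Outcomes and links satisfy
\begin{align}
y_i&=x_i\beta+\lambda(w_i)+\varepsilon_i,\label{reg}\\
D_{ij}&=\one\{\eta_{ij}\le f(w_i,w_j)\}\one\{i\ne j\},\label{net}
\end{align}
where $f:[0,1]^2\to[0,1]$ is symmetric and measurable. The data are $\{y_i,x_i\}_{i=1}^n$ and $D$. The function $f_u:=f(u,\cdot)$ is the link function of $u$, and $\|f_u-f_v\|_2$ is the network distance between $u$ and $v$. Let $\|f_u-f_v\|_\infty:=\sup_\tau|f(u,\tau)-f(v,\tau)|$ and $\mu(u):=E[x_i|w_i=u]$.

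Fix $d>0$, $s\in(0,1]$, $t\in[0,1]$, and $C\ge20$. The lower limit on $C$ serves only to admit examples in which $x_i$ and $y_i$ take the values $\pm1$.

\begin{flushleft}
\textbf{Assumption 1}: Equations (\ref{reg}) and (\ref{net}) hold. The triples $(x_i,w_i,\varepsilon_i)$ are i.i.d. The shocks $\eta_{ij}=\eta_{ji}$, $i<j$, are i.i.d.\ and independent of the triples. Both $w_i$ and $\eta_{ij}$ are standard uniform, $E[\varepsilon_i|x_i,w_i]=0$, and $|\beta|\le C$. For every $u$, $|\lambda(u)|\le C$, $E[x_i^4+\varepsilon_i^4|w_i=u]\le C$, and $\mathrm{Var}(x_i|w_i=u)\ge1/C$.
\end{flushleft}

\begin{flushleft}
\textbf{Assumption 2}: For every $u\in[0,1]$ and $r\in(0,1]$, the set $\{v:\|f_u-f_v\|_\infty<r\}$ has measure at least $(r/C)^d$.
\end{flushleft}

Assumption 2 is the hypothesis of Auerbach's Lemma A1, with $d=1/\alpha$. For a suitable $C$, it holds when $f$ is $\alpha$-H\"older, and when $w_i$ encodes $d$ independent uniform traits on which link probabilities depend in a Lipschitz way. It also allows for blockmodels.

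\begin{flushleft}
\textbf{Assumption 3}: For every $u,v\in[0,1]$, $|\lambda(u)-\lambda(v)|\le C\|f_u-f_v\|_2^s$ and $|\mu(u)-\mu(v)|\le C\|f_u-f_v\|_2^t$, where $0^0:=1$.
\end{flushleft}

The first inequality quantifies Auerbach's assumption that $\lambda$ is uniformly continuous in network distance. He places no smoothness condition on $\mu$. That is the case $t=0$, in which the second inequality follows from Assumption 1.

Let $\mathcal P$ be the set of models satisfying Assumptions 1--3. The object of interest is the minimax risk
\[
R_n:=\inf_{\hat\beta}\sup_{P\in\mathcal P}E_P|\hat\beta-\beta|,
\]
where $\hat\beta$ ranges over all functions of the data. I write $a_n\lesssim b_n$ if $a_n\le c\,b_n$ for all large $n$. The constant and the threshold for $n$ may depend on $(d,s,t,C)$, and on the number $\delta$ where it appears, but not on the model in $\mathcal P$.

\subsection{Lower bound}
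\subsubsection{Resolution of the network}
Define
\begin{equation}\label{rho}
\rho_n:=\begin{cases}
(\log n/n)^{1/2}&\text{if }0<d\le1,\\
(\log n/n^3)^{1/(2d+4)}&\text{if }1<d<4,\\
n^{-2/(d+4)}&\text{if }d\ge4.
\end{cases}
\end{equation}
Differencing two agents at network distance $r$ leaves a bias of order at most $r^{s+t}$. Proposition 1 says that a bias of essentially this size with $r=\rho_n$ cannot be avoided, by matching or by any other method.

\begin{flushleft}
\textbf{Proposition 1}: Over the models satisfying Assumptions 1--3,
\begin{itemize}
\item[(i)] if $d<4$, then $R_n\gtrsim n^{-1/2}+\rho_n^{s+t}$, and
\item[(ii)] if $d\ge4$, then $R_n\gtrsim n^{-\delta}\rho_n^{s+t}$ for every $\delta>0$.
\end{itemize}
Both bounds remain true if $f$ is restricted to blockmodels and $x_i,y_i\in\{-1,1\}$.
\end{flushleft}

There is no conflict with the root-$n$ result for a fixed blockmodel in \citet[Proposition C1]{A21}, which is not a uniform statement.

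\subsubsection{Discussion of Proposition 1}
The proof is in Appendix Section A.3, and the following is an informal guide. Part (i) compares two populations. In the first, links are fair coin flips and the correlation between $x_i$ and $y_i$ is causal. In the second, the slope is zero and the same correlation is produced by about $\rho_n^{-d}$ blocks, whose link probabilities differ from $1/2$ by about $\rho_n$. The two distributions of the data merge in total variation. I show this with a truncated second moment calculation, a method used for related detection problems by \cite{BMVVX18}.

Part (ii) needs a different idea. When $d>4$, the resolution is much smaller than $n^{-1/d}$, the typical distance to a nearest neighbor in dimension $d$. Only a few pairs of agents are this close, and their large codegrees can make them easy to spot. What is hard is to verify that the two members of a pair do not also differ in some idiosyncratic way. Such differences resemble link noise, because $D_{ij}^2=D_{ij}$ is not a separate measurement of $f(w_i,w_j)^2$. Repeated measurements come from other close pairs. At distance $r$ there are about $n^2r^d$ of them, which resolve a squared distance to within $(n^2r^d)^{-1/2}$. Setting this equal to $r^2$ gives $r=n^{-2/(d+4)}$.

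To turn this into a proof, I arrange the blocks as leaves of small random trees. The data from a leaf with a nonzero slope can be reproduced, almost exactly, by a signed combination of further splits of that leaf with zero slope. A prior under which leaves are already split often enough absorbs the negative weights. The signed combination comes from polynomial extrapolation, in the spirit of the moment matching arguments of \cite{LNS99} and \cite{SGWH20}.

\subsection{Estimation}
\subsubsection{Matching discrepancy}
A \emph{matching of size $M$} is a nonnegative $n\times n$ matrix $W$ with zero diagonal, row and column sums at most one, and entries summing to $M$. Its pairwise difference estimator and its discrepancy are
\[
\hat\beta_W:=\frac{\sum_{i,j}W_{ij}(x_i-x_j)(y_i-y_j)}{\sum_{i,j}W_{ij}(x_i-x_j)^2},\qquad
Q(W):=\frac1M\sum_{i,j}W_{ij}\|f_{w_i}-f_{w_j}\|_2^2.
\]
The estimator is truncated to $[-C,C]$ and set to zero if its denominator vanishes. It differs from Auerbach's mainly in the choice of weights. The following routine bound reduces estimation to finding a good matching.

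\begin{flushleft}
\textbf{Lemma 1}: Suppose Assumptions 1 and 3. If $W$ is a matching of nonrandom size $M\ge1$ that depends only on $D$ and $\{w_i\}_{i=1}^n$, then
$E|\hat\beta_W-\beta|\lesssim M^{-1/2}+E\big[Q(W)^{(s+t)/2}\big]$.
\end{flushleft}

\subsubsection{Estimators}
Let $N:=\lfloor n/2\rfloor$, $I:=\{1,\dots,N\}$, $J:=\{N+1,\dots,2N\}$, and $A:=(D_{ij})_{i\in I,j\in J}$. Both procedures match agents in $I$ using their links to $J$.

The first procedure is for $d<4$. Consider partitions $\pi$ of $I$ and $\pi'$ of $J$ in which every group has at least three members, and let $|\pi|$ count the groups. Let $(B_\pi)_{ii'}:=1/(|g|-1)$ if $i\ne i'$ belong to the same group $g$, and zero otherwise. Choose $(\hat\pi,\hat\pi')$ to maximize
\begin{equation}\label{crit}
\langle A,B_\pi AB_{\pi'}\rangle-C_0\sqrt{|\pi||\pi'|\,n\log n},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $C_0$ is a universal constant specified in Appendix Section A.2. Let $\hat W$ be $B_{\hat\pi}$, padded with zeros. It is a matching of size $N$ and does not depend on $(d,s,t,C)$.

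The second procedure is for $d\ge4$. Let $M:=\lfloor n^{8/(d+4)}/100\rfloor$, and let $\mathcal W$ be the set of matchings of size $M$ supported on $I\times I$. Choose $\tilde W\in\mathcal W$ to minimize
\begin{equation}\label{lp}
\Phi(W):=\max_{j,j'\in J,\ j\ne j'}\ \frac1M\sum_{i,i'\in I}W_{ii'}(D_{ij}-D_{i'j})(D_{ij'}-D_{i'j'}).
\end{equation}
This is a linear program with $O(n^2)$ variables and constraints.

\begin{flushleft}
\textbf{Lemma 2}: Under Assumptions 1 and 2,
\begin{itemize}
\item[(i)] if $d<4$, then $E[Q(\hat W)]\lesssim\rho_n^2$, and
\item[(ii)] if $d\ge4$, then $E[Q(\tilde W)]\lesssim\rho_n^2\sqrt{\log n}$.
\end{itemize}
\end{flushleft}

\subsubsection{Discussion of Lemma 2}
Criterion (\ref{crit}) modifies the least squares blockmodel fit of \cite{GLZ15} by deleting products of links that share an agent. Deleting diagonals is a familiar remedy for unknown noise variances \citep[for example][]{FP16}. With $k$ groups on each side, the resulting cost of searching for the partition is of order $k\sqrt{n\log n}+n\log n$. This can be much smaller than the cost $k^2$ of estimating the block means. Indeed, for $d>1$ the best root mean squared error for the link probabilities of a $(1/d)$-H\"older $f$ is $n^{-1/(d+1)}$ \citep{GLZ15}, which is polynomially larger than $\rho_n$.

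Criterion (\ref{lp}) uses close pairs in $J$ as repeated measurements, without having to find them. If $j$ and $j'$ are close, the summand has expectation near $(f(w_i,w_j)-f(w_{i'},w_j))^2$. Assumption 2 spreads such pairs across the population, so a poor matching has a large $\Phi$. A good matching has a small $\Phi$, because its summands have small expectations for every $j\ne j'$.

For comparison, Auerbach's Lemma A1 bounds network distance by a multiple of codegree distance to the power $1/(d+2)$. A codegree distance of $n^{-1/2}$, the noise level of one empirical codegree, thus guarantees a network distance of order $n^{-1/(2d+4)}$. At $d=2$ this is $n^{-1/8}$, against $n^{-3/8}(\log n)^{1/8}$ in Lemma 2. This compares two guarantees and is not a lower bound for the codegree estimator.

\subsubsection{Optimality}
Proposition 2 combines the preceding results.

\begin{flushleft}
\textbf{Proposition 2}: Over the models satisfying Assumptions 1--3,
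\begin{itemize}
\item[(i)] if $d<4$, then
\[n^{-1/2}+\rho_n^{s+t}\lesssim R_n\le\sup_{\mathcal P}E|\hat\beta_{\hat W}-\beta|\lesssim n^{-1/2}+\rho_n^{s+t};\]
\item[(ii)] if $d\ge4$, then for every $\delta>0$
\[n^{-\delta}\rho_n^{s+t}\lesssim R_n\le\sup_{\mathcal P}E|\hat\beta_{\tilde W}-\beta|\lesssim\rho_n^{s+t}(\log n)^{(s+t)/4};\]
\item[(iii)] if $(d,s+t)\ne(4,2)$, then $R_n=O(n^{-1/2})$ if and only if
\[s+t>\max\{1,(d+2)/3\}.\]
\end{itemize}
\end{flushleft}

At the excluded point, $R_n$ lies between multiples of $n^{-1/2}$ and $(\log n/n)^{1/2}$.

A researcher who knew the link functions $f_{w_i}$ could attain the rate $n^{-1/2}+n^{-2(s+t)/(d+2s+2t)}$, which is root-$n$ whenever $d\le2(s+t)$. See Appendix Section A.4. Suppose that $\lambda$ is Lipschitz and $\mu$ is unrestricted, so that $s=1$ and $t=0$. This researcher then has a root-$n$ estimator for all $d\le2$. With network data alone, the optimal rate is $(\log n/n)^{1/2}$ for $d\le1$ and $n^{-3/8}(\log n)^{1/8}$ for $d=2$. If instead $\mu$ is also Lipschitz, the network delivers the infeasible rate for $d<4$, and delivers it up to a factor $\sqrt{\log n}$ for $d\ge4$.

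\section{Conclusion}
Under a small-ball condition on link functions and H\"older conditions on the regression, one resolution governs how well a dense network can control for a latent confounder. This paper computes it, exactly in order below dimension four and in exponent from dimension four on. An implication is that, within this class, uniform root-$n$ estimation requires an assumption that consistency does not: agents who link similarly must also have similar expected regressors.

Two questions remain open. One is the best rate attainable in polynomial time when $d<4$. The other is the exact subpolynomial factor when $d\ge4$.

\appendix
\section{Appendix}

\subsection{Notation and tools}
Throughout, $n$ is large. A random sign is uniform on $\{-1,1\}$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$, and $\|\cdot\|_1$ is the total variation norm of a signed measure. I use Chernoff's bounds and Hoeffding's inequality, which also holds for sampling without replacement \citep{H63}. I also use the following facts.

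\medskip\noindent\textbf{(F1)} \citep[Theorem 1.1]{RV13} There is a universal $c_0$ with the following property. If $Z$ has independent, centered coordinates in $[-1,1]$ and $X$ has zero diagonal, then $P\big(|Z^\top XZ|>c_0(\|X\|_F\sqrt h+\|X\|_\op h)\big)\le2e^{-h}$ for all $h>0$.

\medskip\noindent\textbf{(F2)} \citep[Theorem 1.5]{T12} For fixed $k\times k$ matrices $X_i$ and independent random signs $\tau_i$, $P(\|\sum_i\tau_iX_i\|_\op\ge z)\le2ke^{-z^2/(2v)}$ whenever $v\ge\max\{\|\sum_iX_iX_i^\top\|_\op,\|\sum_iX_i^\top X_i\|_\op\}$.

\medskip\noindent\textbf{(F3)} If $\xi,\xi'$ are independent vectors of independent random signs and $\gamma^2\|X\|_\op^2\le1/2$, then
\[
\log E\exp(\gamma\xi^\top X\xi')\le\tfrac12\gamma^2\|X\|_F^2+\gamma^4\|X\|_\op^2\|X\|_F^2.
\]
Since $\cosh z\le e^{z^2/2}$, replacing $\xi$ and then $\xi'$ by standard normal vectors can only increase the expectation. The result is $\prod_l(1-\gamma^2\sigma_l^2)^{-1/2}$, a product over the singular values of $X$. Finally, $-\frac12\log(1-z)\le z/2+z^2$ on $[0,1/2]$.

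\medskip\noindent\textbf{(F4)} The expectation of a nonnegative function of an i.i.d.\ sample of size $n_1\le n$ is at most $e\sqrt n$ times its expectation when the sample size is Poisson with mean $n_1$. This is because the Poisson variable equals $n_1$ with probability at least $1/(e\sqrt n)$.

\medskip\noindent\textbf{(F5)} Under Assumption 2, for $0<p\le C^{-d}$, the interval $[0,1]$ can be partitioned into \emph{cells} of measure at least $p$, within which $\|f_u-f_v\|_\infty\le4Cp^{1/d}$. To see this, take a maximal disjoint family of the balls in Assumption 2 with $r=Cp^{1/d}$. Every point is within $2r$ of a center. Keep each ball, and add each remaining point to the first ball whose center is within $2r$.

\medskip\noindent\textbf{(F6)} Suppose also that $p\le1/n$ and $n^2p\to\infty$, and let $M=\lfloor n^2p/100\rfloor$. From each cell $V$, of measure $|V|$, cut $\lfloor|V|/p\rfloor\ge|V|/(2p)$ disjoint \emph{pieces} of measure exactly $p$. There are between $1/(2p)$ and $1/p$ pieces in all. With probability $1-O(1/M)$, at least $M$ pieces contain two or more agents of $I$, and the same is true of $J$. Indeed, the number of such pieces has mean at least $(2p)^{-1}\binom N2p^2(1-Np)\ge2M$. Its variance is at most its mean, because multinomial counts are negatively associated \citep{JP83}. Chebyshev's inequality gives the claim.

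\subsection{Lemmas 1 and 2}
\textbf{Proof of Lemma 1}: Condition on $D$ and $\{w_i\}$. Then $W$ is fixed, and the pairs $(x_i,\varepsilon_i)$ are independent with their conditional laws given $w_i$. Let $u_i:=\lambda(w_i)+\varepsilon_i$ and
\[
G:=\frac1M\sum_{i,j}W_{ij}(x_i-x_j)^2,\qquad U:=\frac1M\sum_{i,j}W_{ij}(x_i-x_j)(u_i-u_j).
\]
The products in both sums have bounded second moments, and two of them are independent unless they share an agent. The pairs containing a given agent have total weight at most two. So $G$ and $U$ have variance $O(1/M)$. Moreover $E[G]\ge2/C$ and, by Assumption 3 and Jensen's inequality,
\[
|E[U]|=\Big|\frac1M\sum_{i,j}W_{ij}(\mu(w_i)-\mu(w_j))(\lambda(w_i)-\lambda(w_j))\Big|\le C^2Q(W)^{(s+t)/2}.
\]
The claim follows from $|\hat\beta_W-\beta|\le C|U|+2C\one\{G<1/C\}$ and Chebyshev's inequality. $\square$

\medskip\noindent\textbf{Proof of Lemma 2(i)}: Condition on $\{w_i\}$. Let $F:=(f(w_i,w_j))_{i\in I,j\in J}$, $Z:=A-F$, and $H:=n\log n$. For a pair of partitions, let $\mathcal B$ be the linear map $X\mapsto B_\pi XB_{\pi'}$ and define
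\begin{equation}\label{loss}
\ell(\pi,\pi'):=\langle F,F-\mathcal BF\rangle=\frac12\sum_{i,i',j,j'}(B_\pi)_{ii'}(B_{\pi'})_{jj'}(F_{ij}-F_{i'j'})^2.
\end{equation}
Let $\Pi$ project onto vectors that are constant on the groups of $\pi$, and define $\Pi'$ likewise. The matrix $B_\pi$ is the identity on the range of $\Pi$ and has eigenvalues in $[-1/2,0)$ on its orthogonal complement. Hence $\mathcal B$ is the identity on block-constant matrices and has eigenvalues in $[-1/2,1/4]$ on their complement. It follows that $\|F-\mathcal BF\|_F^2\le\frac32\ell$ and, with $F_i$ the $i$th row of $F$,
\begin{equation}\label{rows}
\sum_{i,i'}(B_\pi)_{ii'}\|F_i-F_{i'}\|^2=2\langle F,F-B_\pi F\rangle\le3\|F-\Pi F\|_F^2\le3\|F-\Pi F\Pi'\|_F^2\le4\ell.
\end{equation}

I next compare the criterion with $\ell$. Expanding,
\[
\langle A,\mathcal BA\rangle=\|F\|_F^2+2\langle Z,F\rangle-\ell-2\langle Z,F-\mathcal BF\rangle+\langle Z,\mathcal BZ\rangle.
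\]
The first two terms do not depend on the partitions. The map $\mathcal B$ has zero diagonal, operator norm one, and Frobenius norm at most $\frac32\sqrt{|\pi||\pi'|}$. There are at most $N^{2N}\le e^H$ pairs of partitions. Set $C_0:=3c_0$. By Hoeffding's inequality, (F1) with $h=2H$, and the union bound, with probability at least $1-4e^{-H}$ every pair satisfies
\[
2|\langle Z,F-\mathcal BF\rangle|\le\sqrt{6\ell H}\le\ell/2+3H,\qquad|\langle Z,\mathcal BZ\rangle|\le C_0\big(\sqrt{|\pi||\pi'|H}+H\big).
\]
On this event, the maximizer of (\ref{crit}) satisfies, for every $(\pi,\pi')$,
\begin{equation}\label{oracle}
\ell(\hat\pi,\hat\pi')\le3\ell(\pi,\pi')+4C_0\sqrt{|\pi||\pi'|H}+4(C_0+3)H.
\end{equation}

Now apply (F5) with $p=\rho_n^d$. Since $d<4$, $np$ grows like a positive power of $n$. So with probability $1-O(1/n)$, each cell contains at least three agents of $I$ and three of $J$. The partitions induced by the cells have at most $\rho_n^{-d}$ groups, and (\ref{loss}) gives $\ell\lesssim n^2\rho_n^2$ for them. By (\ref{rho}), $\rho_n^{2d+4}\ge\log n/n^3$ and $\rho_n^2\ge\log n/n$. Therefore (\ref{oracle}) yields $\ell(\hat\pi,\hat\pi')\lesssim n^2\rho_n^2$.

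Finally, given $w_i$ and $w_{i'}$, $\|F_i-F_{i'}\|^2$ is a sum of $N$ i.i.d.\ variables in $[0,1]$ with mean $\|f_{w_i}-f_{w_{i'}}\|_2^2$. By Chernoff's lower tail bound and the union bound, with probability $1-O(1/n)$,
\[
\|f_{w_i}-f_{w_{i'}}\|_2^2\le\frac2N\|F_i-F_{i'}\|^2+\frac{6\log n}N\quad\text{for all }i,i'\in I.
\]
With (\ref{rows}), this gives $Q(\hat W)\lesssim\rho_n^2$ outside an event of probability $O(1/n)$. The claim follows because $Q\le1$. $\square$

\medskip\noindent\textbf{Proof of Lemma 2(ii)}: Apply (F5) and (F6) with $p=\rho_n^d\le1/n$. The number $M$ in (F6) is the one in (\ref{lp}), and $M^{-1/2}\lesssim\rho_n^2$. Let $r_n:=\rho_n^2\sqrt{\log n}$. Condition on the events in (F6).

I first exhibit a matching with a small criterion. Take two agents of $I$ from each of $M$ pieces, and let $W^*$ put weight one on each of these $M$ pairs. Given $\{w_i\}$, the average in (\ref{lp}) has $M$ independent terms in $[-1,1]$, each with mean at most $(4C\rho_n)^2$. Hoeffding's inequality and a union bound over $(j,j')$ give
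\begin{equation}\label{feas}
\Phi(\tilde W)\le\Phi(W^*)\lesssim r_n
\end{equation}
with probability $1-O(1/n)$.

I next show that $\Phi$ controls $Q$. Among the pieces containing two or more agents of $J$, select $M$ uniformly at random, and take two agents $j_l,j_l'\in J$ from the $l$th. All pieces have the same measure, so the selected set is a uniformly random set of $M$ pieces, independent of $\{w_i\}_{i\in I}$. For distinct $i,i'\in I$, write $g:=f_{w_i}-f_{w_{i'}}$ and define
\[
\Psi_{ii'}:=\frac1M\sum_{l=1}^Mg(w_{j_l})g(w_{j_l'}),\qquad
\hat\Psi_{ii'}:=\frac1M\sum_{l=1}^M(D_{ij_l}-D_{i'j_l})(D_{ij_l'}-D_{i'j_l'}).
\]
Since $f$ is symmetric, $g$ varies by at most $8C\rho_n$ on a cell $V$. Hence $g(v)g(v')\ge\frac12\sup_Vg^2-3(8C\rho_n)^2$ for $v,v'\in V$. Assign to each piece the value $\sup_Vg^2\in[0,1]$ of its cell. The average of these values over all pieces is at least $p\sum_V\frac{|V|}{2p}\sup_Vg^2\ge\frac12\|g\|_2^2$. By Hoeffding's inequality without replacement, with probability $1-O(1/n)$,
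\begin{equation}\label{psi}
\Psi_{ii'}\ge\tfrac14\|f_{w_i}-f_{w_{i'}}\|_2^2-O(r_n)\quad\text{for all }i\ne i'.
\end{equation}

Let $\mathcal M$ be a set of at most $M$ disjoint pairs in $I$. Given $\{w_i\}$ and the selection, $M\sum_{\mathcal M}(\hat\Psi_{ii'}-\Psi_{ii'})$ is a sum of at most $M^2$ independent centered terms, each with range two. There are at most $n^{2M}$ such sets. So with probability at least $1-2n^{-M}$, all of them satisfy $|\sum_{\mathcal M}(\hat\Psi_{ii'}-\Psi_{ii'})|\le\sqrt{6M\log n}$.

The set $\mathcal W$ is a network flow polytope with integer capacities, so its extreme points have entries in $\{0,1\}$. Each extreme point is a disjoint union of directed paths and cycles without loops, and therefore splits into three sets of disjoint pairs. By linearity,
\[
\Big|\frac1M\sum_{i,i'}W_{ii'}(\hat\Psi_{ii'}-\Psi_{ii'})\Big|\le3\sqrt{6\log n/M}\lesssim r_n\quad\text{for all }W\in\mathcal W.
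\]
Also $M^{-1}\sum W_{ii'}\hat\Psi_{ii'}\le\Phi(W)$, because the left side averages $M$ of the quantities maximized in (\ref{lp}). With (\ref{psi}), this gives $Q(W)\le4\Phi(W)+O(r_n)$ for all $W\in\mathcal W$. By (\ref{feas}), $Q(\tilde W)\lesssim r_n$ outside an event of probability $O(1/M)$. The claim follows because $Q\le1$. $\square$

\subsection{Proof of Proposition 1}
I use Le Cam's method. Suppose that two priors are supported on models with slopes $0$ and $\Delta$, and that each gives probability $1-o(1)$ to $\mathcal P$. If the induced laws of the data are at total variation distance at most $1/2$, then $R_n\gtrsim\Delta$, since an estimator with error below $\Delta/2$ tells the priors apart.

For $|\mu|,|\theta|,|\beta|\le1/4$, let $P_{\mu,\theta,\beta}$ be the law on $\{-1,1\}^2$ with probabilities
\[
\tfrac14(1+\mu x)\big(1+y(\theta+\beta(x-\mu))\big).
\]
It is the unique law on $\{-1,1\}^2$ with
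\begin{equation}\label{mom}
E[x]=\mu,\qquad E[y]=\theta,\qquad E[xy]=\mu\theta+\beta(1-\mu^2).
\end{equation}
If $(x_i,y_i)$ has law $P_{\mu(u),\theta(u),\beta}$ given $w_i=u$, then the conditions on the regression in Assumption 1 hold with $\lambda=\theta-\beta\mu$.

Take $f\equiv1/2$ and compare $P_{0,0,0}$ with $P_{0,0,\Delta}$ for $\Delta=n^{-1/2}/4$. The chi-squared divergence is $(1+\Delta^2)^n-1<1$. So $R_n\gtrsim n^{-1/2}$ for every $d$.

\subsubsection{Part (i)}
\emph{Construction.} Let $\epsilon=c_1\rho_n$ for a small constant $c_1$. Let $k$ be even with $4k\le\epsilon^{-d}$, and let $S\in\{-1,1\}^{k\times k}$. These are specified below. Put $\mu_0:=\epsilon^t/8$, $\theta_0:=\epsilon^s/8$, and $\Delta:=\mu_0\theta_0$. The \emph{causal model} has $f\equiv1/2$ and $(x_i,y_i)\sim P_{0,0,\Delta}$. It belongs to $\mathcal P$.

The \emph{confounded model} has $4k$ blocks of equal measure. A block is indexed by a side (left or right), a label $a\in\{1,\dots,k\}$, and a sign $\sigma$. Agents on the same side link with probability $1/2$. A left agent $(a,\sigma)$ and a right agent $(b,\sigma')$ link with probability $(1+\epsilon\sigma\sigma'S_{ab})/2$. An agent with label $a$ has $(x_i,y_i)\sim P_{(-1)^a\mu_0,(-1)^a\theta_0,0}$.

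All link functions are within $\epsilon$ of each other in the supremum norm, and each block has measure at least $\epsilon^d$. So Assumption 2 holds. Call $S$ \emph{separated} if any two distinct rows, and any two distinct columns, have inner product at most $k/2$ in absolute value. In that case distinct blocks have squared network distance at least $\epsilon^2/8$, and Assumption 3 holds. Since $\Delta\gtrsim\rho_n^{s+t}$, it remains to show that the laws of the data merge.

\medskip\noindent\emph{Second moment.} Reveal each agent's side, drawing it independently in the causal model, and condition on the sides. In this subsection $I$ and $J$ denote the left and right agents, with sizes $n_1$ and $n_2$. All bounds are uniform in these sizes. Given $S$, the labels $a_i$, and the signs $\sigma_i$, the likelihood ratio of the confounded to the causal model is
\[
\prod_{i=1}^n\big(1+(-1)^{a_i}\varphi(x_i,y_i)\big)\prod_{i\in I,j\in J}\big(1+\epsilon\sigma_i\sigma_jS_{a_ia_j}(2D_{ij}-1)\big),\qquad\varphi(x,y):=\frac{\mu_0x+\theta_0y}{1+\Delta xy}.
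\]
Under the causal model, $E[\varphi]=0$ and $v_0:=E[\varphi^2]\le1$.

Let $m:=n/k$, and let $\mathcal E$ be the event that no label is held by more than $2m$ agents. Then $P(\mathcal E^c)\le ke^{-m/3}=o(1)$, so I may condition the confounded model on $\mathcal E$. Let primes denote an independent copy of $(S,\{a_i,\sigma_i\})$. Put $\tau_i:=\sigma_i\sigma_i'$ and $c_i:=(a_i,a_i')$. The second moment of the averaged likelihood ratio is
\[
P(\mathcal E)^{-2}E\Big[\one_{\mathcal E\cap\mathcal E'}\,Y\prod_{i=1}^n\big(1+v_0(-1)^{a_i+a_i'}\big)\Big],\qquad Y:=\prod_{i\in I,j\in J}\big(1+\epsilon^2\tau_i\tau_jS_{a_ia_j}S'_{a_i'a_j'}\big).
\]
The product over $i$ is a change of measure. Under the new measure, used from here on, the $c_i$ are i.i.d.\ and take each value with probability at most $2/k^2$. The $\tau_i$ remain independent random signs. It suffices to prove
\begin{equation}\label{goal}
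E[Y\one_{\mathcal E\cap\mathcal E'}]\le1+o(1).
\end{equation}

Let $\nu:=2n/k^2$ and $\gamma:=\tanh^{-1}(\epsilon^2)\le2\epsilon^2$. Define the $k\times k$ matrices $U$ and $V$ by $U_c:=\sum_{i\in I}\tau_i\one\{c_i=c\}$ and $V_c:=\sum_{j\in J}\tau_j\one\{c_j=c\}$. They are independent. Since $1+\epsilon^2z=e^{\gamma z}/\cosh\gamma$ for $z=\pm1$,
\begin{equation}\label{Y}
Y=(\cosh\gamma)^{-n_1n_2}\exp\Big(\gamma\sum_{a,a',b,b'}U_{aa'}V_{bb'}S_{ab}S'_{a'b'}\Big).
\end{equation}
I use $\log\cosh\gamma\ge\gamma^2/2-\gamma^4$ in both cases below.

\medskip\noindent\emph{The case $d\le1$.} Let $k$ be the largest power of two not exceeding $n^{d/8}$. Let $S=S'$ be a fixed Hadamard matrix, which is separated. Choose $c_1$ so small that $16\gamma n\le\log k$. The matrix $S\otimes S$ has entries $\pm1$ and operator norm $k$.

Let $\mathcal G$ be the event that no value $c$ is held by more than $2\nu$ agents. Then $P(\mathcal G^c)\le k^2e^{-\nu/3}$. The sum in (\ref{Y}) equals $\sum_{i\in I,j\in J}\tau_iX_{ij}\tau_j$ with $X_{ij}:=(S\otimes S)_{c_ic_j}$. Here $\|X\|_F^2=n_1n_2$, and $\|X\|_\op\le2\nu k=4n/k$ on $\mathcal G$. By (F3), on $\mathcal G$,
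\[
\log E[Y|\{c_i\}]\le\gamma^4n^2(16n^2/k^2+1)=o(1).
\]

To handle $\mathcal G^c$, I bound $E[Y^2]$. Let $\psi(z):=\min\{n|z|,kz^2\}$. Regard $U$ and $V$ as vectors, and split each into its entries larger than $n/k$ in absolute value and the rest. The absolute entries of each vector sum to at most $n$. So the terms of $U^\top(S\otimes S)V$ involving a given large entry $z$ contribute at most $n|z|$. The remaining terms contribute at most $k$ times the product of the Euclidean norms of the two small parts. Therefore
\[
|U^\top(S\otimes S)V|\le\sum_c\psi(U_c)+\sum_c\psi(V_c).
\]
With a Poisson sample size, the $U_c$ are independent and satisfy
\[
\log E[e^{uU_c}]\le\nu(\cosh u-1)\le\nu\sqrt k\,u^2/2\quad\text{for }|u|\le\tfrac12\log k.
\]
For $z>0$, take $u=\min\{\frac12\log k,\ z/(\nu\sqrt k)\}$. Since $\sqrt k\ge\log k$,
\[
P(|U_c|\ge z)\le2e^{-uz/2}\le2\exp\Big(-\frac{\log k}{4n}\psi(z)\Big)\le2e^{-4\gamma\psi(z)}.
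\]
Hence $E[e^{2\gamma\psi(U_c)}]\le3$, and (F4) gives $E[Y^2]\le e^2n\,9^{k^2}$. Because $k^2\le n^{1/4}$ and $\nu\ge n^{3/4}$, the Cauchy--Schwarz inequality gives $E[Y\one_{\mathcal G^c}]=o(1)$. This proves (\ref{goal}).

\medskip\noindent\emph{The case $1<d<4$.} Let $k:=2\lfloor\epsilon^{-d}/8\rfloor$, and let the entries of $S$ be independent random signs. By Hoeffding's inequality, $S$ is separated with probability $1-o(1)$. Here $m=n^{b_0+o(1)}$ with $b_0:=(4-d)/(2d+4)\in(0,1/2)$. Put $\omega:=\min\{b_0,1-2b_0\}/100$. Since $\gamma^2nm^2\le100\epsilon^{2d+4}n^3=100c_1^{2d+4}\log n$, I can choose $c_1$ so that
\begin{equation}\label{snr}
\gamma^2nm^2\le\omega\log n.
\end{equation}

This time I average over $S$ and $S'$ first. The sum in (\ref{Y}) is a bilinear form in them with matrix $U\otimes V$. On $\mathcal E\cap\mathcal E'$, the absolute row and column sums of $U$ and $V$ are at most $2m$, and so are their operator norms. Thus $\gamma^2\|U\otimes V\|_\op^2\le16\gamma^2m^4=o(1)$. Write $\|U\|_F^2=n_1+T_U$ and $\|V\|_F^2=n_2+T_V$. By (F3), on $\mathcal E\cap\mathcal E'$ the average of $Y$ over $(S,S')$ is at most $\bar Y$, where
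\[
\log\bar Y:=\gamma^2\big(n|T_U|+n|T_V|+|T_UT_V|\big)+\gamma^4n^2\big(\|U\|_\op^2\|V\|_\op^2+1\big).
\]
Let $\mathcal G$ now be the event that $|T_U|,|T_V|\le m^{3/2}$ and $\|U\|_\op,\|V\|_\op\le m^{3/4}$. On $\mathcal G$, (\ref{snr}) gives
\[
\log\bar Y\lesssim(m^{-1/2}+m/n)\log n+m^{-1}\log^2n=o(1).
\]
On all of $\mathcal E\cap\mathcal E'$, $|T_U|$ and $|T_V|$ are at most $2mn$. So with $u:=4\omega\log n/m$,
\begin{equation}\label{crude}
\log\bar Y^2\le u|T_U|+u|T_V|+O(\log^2n).
\end{equation}

Let $n_c$ count the left agents with $c_i=c$, so that $T_U=\sum_c(U_c^2-n_c)$. Let $\mathcal E_U\supseteq\mathcal E$ be the event that every $n_c\le2m$. Given $n_c=l$, the variable $U_c^2-l$ has mean zero, is at most $l^2$ in absolute value, and vanishes if $l\le1$. For $l\le2m$, $e^{ul^2}\le n^{8\omega l}$. With a Poisson sample size, the inequality $e^z\le1+z+z^2e^{|z|}$ therefore gives
\[
E\big[e^{\pm u(U_c^2-n_c)}\one\{n_c\le2m\}\big]\le1+u^2\sum_{l\ge2}\frac{l^4(\nu n^{8\omega})^l}{l!}=1+O(u^2\nu^2n^{16\omega}),
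\]
where the last step uses $\nu n^{8\omega}=n^{2b_0-1+8\omega+o(1)}\le1$. Multiply over the $k^2$ values of $c$, and note that $k^2u^2\nu^2n^{16\omega}=O(n^{16\omega}\log^2n)=o(m^{1/4})$. By (F4),
\begin{equation}\label{mgf}
E[e^{u|T_U|}\one_{\mathcal E_U}]\le\exp(m^{1/4}).
\end{equation}
The same holds for the right agents, who are independent of the left agents. By (\ref{crude}), $E[\bar Y^2\one_{\mathcal E\cap\mathcal E'}]\le\exp(3m^{1/4})$.

Finally, apply Markov's inequality to (\ref{mgf}), and apply (F2) with $v=2m$ to $U$ and $V$ given $\{c_i\}$. This gives
\[
P(\mathcal G^c\cap\mathcal E\cap\mathcal E')\le2\exp(m^{1/4}-um^{3/2})+4k\exp(-m^{1/2}/4)\le\exp(-m^{1/2}/5).
\]
The Cauchy--Schwarz inequality proves (\ref{goal}), and with it part (i). $\square$

\subsubsection{Part (ii)}
The class $\mathcal P$ grows with $d$. The case $d=4$ therefore follows from part (i) applied to dimensions just below four. Suppose $d>4$, fix $\delta>0$, and put
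\[
q:=n^{-\delta/4},\qquad\epsilon:=q\rho_n,\qquad k:=\lceil\rho_n^{-d}\rceil.
\]
Since $d>4$, $k/n$ grows like a positive power of $n$. Fix an integer $L\ge2$ such that $k(n/k)^L\to0$ and $q^L\le n^{-2}$. Constants below may depend on $L$. For a small constant $c_2$, put $\mu_0:=c_2\epsilon^t$, $\theta_0:=c_2\epsilon^s$, and
\[
\Delta:=q^2\mu_0\theta_0\gtrsim n^{-\delta}\rho_n^{s+t}.
\]

\medskip\noindent\emph{Construction.} A \emph{split} $o$ consists of a number of children $h\in\{1,\dots,L\}$, a weight $z\in\{1,\dots,L\}$, and marks $(\xi_l,\zeta_l)\in\{-1,1\}^2$ for $l=1,\dots,h$. A \emph{tree} is a finite rooted ordered tree in which each internal node carries a split. Such a node has $h$ children, and its $l$th child $e$ receives the weight $z_e=z$ and the marks $(\xi_e,\zeta_e)=(\xi_l,\zeta_l)$. The root has weight one and marks $(0,0)$. Write $e\preceq v$ if $e$ is $v$ or an ancestor of $v$, and let $|T|$ count the internal nodes of $T$.

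Let $\mathcal T$ be the set of trees with $|T|\le L$. Let $\mathcal T^+\supseteq\mathcal T$ consist of the trees obtained from a member of $\mathcal T$ by splitting some of its leaves once. Both sets are finite and do not depend on $n$.

Divide $[0,1]$ into $2k$ intervals of equal length, $k$ on the left side and $k$ on the right. Assign a tree to each interval, and divide the measure of each internal node equally among its children. The leaves are the blocks of the model. Draw an independent random sign $S_{ee'}$ for each left node $e$ and right node $e'$. Agents on the same side link with probability $1/2$. For a left leaf $v$ and a right leaf $v'$, set
\[
f(v,v'):=\frac12+\epsilon\sum_{e\preceq v}\sum_{e'\preceq v'}z_ez_{e'}S_{ee'}.
\]
An agent in leaf $v$ has $(x_i,y_i)\sim P_{\mu_v,\theta_v,\beta}$, where $\mu_v:=\mu_0\sum_{e\preceq v}\xi_e$ and $\theta_v:=\theta_0\sum_{e\preceq v}\zeta_e$.

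For any assignment of trees from $\mathcal T$ and either $\beta\in\{0,\Delta\}$, this model belongs to $\mathcal P$ with probability $1-o(1)$ over the signs, uniformly in the assignment. Assumption 2 holds because $|f-1/2|=O(\epsilon)$, each leaf has measure at least $L^{-L}/(2k)$, and $\epsilon^d=o(1/k)$.

For Assumption 3, take a left leaf $v$ and any other leaf $\tilde v$, and fix one leaf $v_b$ in each right interval $b$. Condition on all signs except $S_{vv_1},\dots,S_{vv_k}$. Then $f(v,v_b)-f(\tilde v,v_b)$ is a constant plus $\epsilon z_vz_{v_b}S_{vv_b}$. So it is at least $\epsilon$ in absolute value with probability at least $1/2$, independently across $b$. With probability at least $1-e^{-k/8}$ this happens for $k/4$ or more values of $b$, and then $\|f_v-f_{\tilde v}\|_2^2\ge L^{-L}\epsilon^2/8$. The same holds when $v$ is a right leaf, and there are $O(k^2)$ pairs of leaves. Since $|\mu_v|=O(\mu_0)$ and $|\theta_v-\beta\mu_v|=O(\theta_0)$, Assumption 3 holds for small $c_2$. I also take $c_2$ small enough that $|\mu_v|,|\theta_v|\le1/4$ for every tree in $\mathcal T^+$.

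\medskip\noindent\emph{One interval at a time.} Reveal the interval of each agent. With probability $1-o(1)$, no interval contains more than $L$ agents, and at most $n^2/k\le\rho_n^{-4}$ pairs of agents share an interval. The first statement follows from the union bound and the choice of $L$. The second follows from Chebyshev's inequality, since the count is a sum of pairwise independent indicators with mean $\binom n2/(2k)\to\infty$. Fix any such allocation of agents to intervals.

Condition also on the trees on the right side and on the leaf $v_j$ of each right agent $j$. Let $J$ be the set of right agents. For a given left interval, let $\mathcal L(T,\beta)$ be the joint law of $(x_i,y_i,\{D_{ij}\}_{j\in J})$ over its agents $i$ when its tree is $T$ and its slope is $\beta$. The leaves of these agents and the signs are integrated out. The following lemma is the main step.

\begin{flushleft}
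\textbf{Lemma B1}: There are real numbers $K(T,T')$, for $T\in\mathcal T$ and $T'\in\mathcal T^+$, that depend neither on the interval nor on the conditioning, such that
\begin{itemize}
\item[(a)] $K(T,T)=1$ and $\sum_{T'}K(T,T')=1$;
\item[(b)] for $T'\ne T$, $K(T,T')=0$ unless $|T'|>|T|$, in which case $|K(T,T')|=O(q^{2(|T'|-|T|)})$;
\item[(c)] $\|\mathcal L(T,\Delta)-\sum_{T'}K(T,T')\mathcal L(T',0)\|_1=O(n^{-2})$, uniformly in the interval and the conditioning.
\end{itemize}
\end{flushleft}

\noindent\textbf{Proof of Lemma B1}: For a left node $e$, let $G_e(j):=\sum_{e'\preceq v_j}z_{e'}S_{ee'}$ for $j\in J$. The vectors $G_e$ are i.i.d. Their coordinates are bounded, centered, and independent across right intervals.

Fix $T\in\mathcal T$. Condition on $G_e$ for the nodes $e$ of $T$, and on the leaf of $T$ containing each agent. Consider a leaf $v$ containing $\ell$ agents, $1\le\ell\le L$. Its link probabilities are $F(j):=\frac12+\epsilon\sum_{e\preceq v}z_eG_e(j)\in[1/4,3/4]$. For $z\in\{0,\dots,L\}$, let $\Gamma_z$ be the law of one row of links with probabilities $F+z\epsilon G$, where $G$ is a new copy of $G_e$ that is integrated out. Abbreviate $P_\beta:=P_{\mu_v,\theta_v,\beta}$. If $v$ is not split, the data of its agents have law $P_\beta^{\otimes\ell}\otimes\Gamma_0^{\otimes\ell}$.

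By Lagrange interpolation, there are constants $a_1,\dots,a_L$ and $b_1,\dots,b_L$ with
\begin{equation}\label{lag}
\sum_{h=1}^La_hh^{-p}=\sum_{z=1}^Lb_zz^p=\one\{p=0\}\quad\text{for }p=0,\dots,L-1.
\end{equation}

I first extrapolate to a weight of zero. Let $\chi_{ij}:=(D_{ij}-F(j))/(F(j)(1-F(j)))$. Under $\Gamma_0^{\otimes\ell}$ these variables are independent, centered, and bounded. The density of $\Gamma_z^{\otimes\ell}$ with respect to $\Gamma_0^{\otimes\ell}$ is $\sum_{p\ge0}z^pg_p$, where $g_0=1$ and
\[
g_p:=\epsilon^p\sum_{|\mathcal A|=p}E\Big[\prod_{(i,j)\in\mathcal A}G^{(i)}(j)\Big]\prod_{(i,j)\in\mathcal A}\chi_{ij}.
\]
Here $\mathcal A\subseteq\{1,\dots,\ell\}\times J$, and the $G^{(i)}$ are independent copies of $G$.

The expectation vanishes unless each $(i,j)\in\mathcal A$ has a companion $(i,j')\in\mathcal A$, with $j'\ne j$ in the same interval as $j$. Such an $\mathcal A$ is a union of at most $p/2$ sets $\{i\}\times J'$, where $J'$ is a subset of the agents in an interval containing two or more agents. There are at most $L2^L\rho_n^{-4}$ sets of this form, counting the empty set. So at most $(L2^L\rho_n^{-4})^{p/2}$ sets $\mathcal A$ contribute. Products of the $\chi_{ij}$ over distinct sets are orthogonal. Hence $E[g_p^2]\le(C_1\epsilon/\rho_n)^{2p}=(C_1q)^{2p}$ for a constant $C_1$. By (\ref{lag}),
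\begin{equation}\label{ext1}
\Big\|\sum_zb_z\Gamma_z^{\otimes\ell}-\Gamma_0^{\otimes\ell}\Big\|_1\le\sum_z|b_z|\sum_{p\ge L}(LC_1q)^p=O(q^L)=O(n^{-2}).
\end{equation}

I next extrapolate to infinitely many children. Split $v$ into $h$ children with weight $z$ and slope zero, and draw their marks independently with probabilities $(1+r\xi\zeta)/4$. Let $\mathcal S(h,z,r)$ be the resulting law of the data of the $\ell$ agents. The children are i.i.d., so the law given the agents' allocation to children depends only on the partition of the agents that it induces, and not otherwise on $h$. A given partition with $p$ parts has probability $h^{p-\ell}\prod_{l=1}^{p-1}(1-l/h)$. This is a polynomial in $1/h$ of degree less than $L$, with constant term $\one\{p=\ell\}$. By (\ref{lag}), only the partition into singletons survives in
\begin{equation}\label{ext2}
\sum_ha_h\mathcal S(h,z,r)=\bar P_r^{\otimes\ell}\otimes\Gamma_z^{\otimes\ell}.
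\end{equation}
Here $\bar P_r$ is the average of $P_{\mu_v+\mu_0\xi,\,\theta_v+\theta_0\zeta,\,0}$ over the marks. It has means $\mu_v$ and $\theta_v$, and cross moment $\mu_v\theta_v+r\mu_0\theta_0$. By (\ref{mom}), $\bar P_0=P_0$ and $\bar P_{r_v}=P_\Delta$ for $r_v:=q^2(1-\mu_v^2)$.

For every leaf $v$ of $T$, define a signed measure on splits by
\[
\kappa_v(o):=a_hb_z4^{-h}\Big(\prod_{l=1}^h(1+r_v\xi_l\zeta_l)-1\Big).
\]
It has total mass zero, and $|\kappa_v(o)|=O(q^2)$. With slope zero throughout, give coefficient one to leaving $v$ unsplit and coefficient $\kappa_v(o)$ to applying the split $o$. By (\ref{ext2}), the resulting combination of laws is
\[
P_0^{\otimes\ell}\otimes\Gamma_0^{\otimes\ell}+\big(P_\Delta^{\otimes\ell}-P_0^{\otimes\ell}\big)\otimes\sum_zb_z\Gamma_z^{\otimes\ell}.
\]
By (\ref{ext1}), this is within $O(n^{-2})$ of $P_\Delta^{\otimes\ell}\otimes\Gamma_0^{\otimes\ell}$, the law of the unsplit leaf with slope $\Delta$. For a leaf with no agents the two agree exactly, because $\kappa_v$ has mass zero.

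If $T'$ is obtained by applying splits $o_v$ to some of the leaves $v$ of $T$, let $K(T,T'):=\prod_v\kappa_v(o_v)$, with the product over those leaves. Otherwise let $K(T,T'):=0$. Properties (a) and (b) are immediate. The data from different leaves of $T$ are conditionally independent, and the number of leaves is bounded. Taking the product over leaves and then averaging over the conditioning proves (c). $\square$

\medskip\noindent\emph{The two priors.} Let $\Lambda_1(T):=q^{|T|}/Z_n$ on $\mathcal T$, where $Z_n\ge1$ is the normalizing constant. The signed measure $\tilde\Lambda(T'):=\sum_T\Lambda_1(T)K(T,T')$ has total mass one. By Lemma B1(b), each term with $T\ne T'$ is $O(q^{|T'|+1})/Z_n$. Therefore
\[
\tilde\Lambda(T')=\Lambda_1(T')(1+O(q))>0\ \text{ if }T'\in\mathcal T,\qquad|\tilde\Lambda(T')|=O(q^L)=O(n^{-2})\ \text{ otherwise}.
\]
Let $\Lambda_0$ be the restriction of $\tilde\Lambda$ to $\mathcal T$, normalized to be a probability measure. Then $\|\Lambda_0-\tilde\Lambda\|_1=O(n^{-2})$, and Lemma B1(c) gives
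\begin{equation}\label{cell}
\Big\|\sum_T\Lambda_1(T)\mathcal L(T,\Delta)-\sum_T\Lambda_0(T)\mathcal L(T,0)\Big\|_1=O(n^{-2}).
\end{equation}

The first prior draws all $2k$ trees independently from $\Lambda_1$ and has slope $\Delta$. The second draws them from $\Lambda_0$ and has slope zero. Compare each with the hybrid law that uses $(\Lambda_0,0)$ on the left and $(\Lambda_1,\Delta)$ on the right.

The first prior and the hybrid agree on the right side. Given the right trees and the leaves of the right agents, the data of different left intervals are independent. They are also independent of the right agents' $(x_j,y_j)$ and of the links within each side, whose laws are unchanged. At most $n$ left intervals are occupied, so (\ref{cell}) bounds the total variation distance by $O(1/n)$. The hybrid and the second prior agree on the left side, and the same argument applies with the sides exchanged.

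The laws of the data under the two priors are thus at total variation distance $o(1)$. Hence $R_n\gtrsim\Delta\gtrsim n^{-\delta}\rho_n^{s+t}$. $\square$

\subsection{Proof of Proposition 2}
The lower bounds are Proposition 1. The upper bounds follow from Lemmas 1 and 2 and Jensen's inequality, since $s+t\le2$. In part (i) the matching has size $N$. In part (ii) its size satisfies $M^{-1/2}\lesssim\rho_n^2\le\rho_n^{s+t}$.

For part (iii), suppose first that $d\le1$. Then $\rho_n^{s+t}=O(n^{-1/2})$ exactly when $s+t>1$. If $1<d<4$, it holds exactly when $3(s+t)>d+2$. In both cases the logarithm rules out equality. If $d\ge4$ and $(d,s+t)\ne(4,2)$, then $2(s+t)/(d+4)<1/2$. Part (ii) then rules out the root-$n$ rate, and the inequality in (iii) also fails. $\square$

\medskip
To obtain the infeasible rate quoted in Section 2.3.4, apply (F5) and (F6) with $p=\min\{n^{-1},n^{-2d/(d+2s+2t)}\}$. With probability $1-O(1/M)$, some matching of size $M=\lfloor n^2p/100\rfloor$ has $Q(W)\lesssim p^{2/d}$. A researcher who knows the link functions can minimize $Q$ over matchings of this size. Lemma 1 then bounds the risk by a multiple of $(n^2p)^{-1/2}+p^{(s+t)/d}\lesssim n^{-1/2}+n^{-2(s+t)/(d+2s+2t)}$.

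\end{document}
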